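# A sharp learning-rate exponent for the adaptive Langevin algorithm on log-concave ridge targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis adjusted Langevin algorithm that adapts its scale and its covariance matrix together, with learning rate $\gamma_n$, as the dimension $d$ grows. The targets are strongly log-concave, with a potential made of $O(d)$ smooth ridge functions and a design matrix of bounded norm.

Suppose that the start is warm, the initial parameters have the right order of magnitude, and $\gamma_0\le d^{-11/6-\varepsilon}$. Then, over any polynomial horizon, the algorithm learns the covariance and the scale with acceptance rate 0.574. After $\sqrt d$ steps its total variation error is at most $\gamma_nd^{11/6}$, up to logarithms and a negligible term.

The exponent is sharp on this class. Take a product target satisfying an explicit skewness condition, and a rate between $d^{-11/6+\varepsilon}$ and $d^{-5/3-\varepsilon}$. Started at the exact parameters, the algorithm misplaces a linear statistic by order $\gamma_0d^{11/6}$ standard deviations, and the norm of its covariance estimate exceeds every fixed bound.

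Finally, at rates of order $d^{-5/3}$ and for every target in the class, a well-conditioned run that holds its acceptance probability at 0.574 has too large a scale.

**Key words:** adaptive Markov chain Monte Carlo, Langevin algorithm, stochastic approximation, optimal scaling.

## 1 Introduction

The Metropolis adjusted Langevin algorithm (MALA) needs a scale and a preconditioning matrix. Atchadé (2006) proposed learning both during the run. The matrix is a running covariance estimate, as in Haario et al. (2001), and the scale is steered towards the acceptance rate 0.574 of Roberts and Rosenthal (1998). In fixed dimension he proved that the parameters converge, and bounded the error in the law of the $n$-th state by a constant times $\gamma_n\log n$. The value 0.574 is justified only in high dimension. So one needs to know how that constant depends on $d$, and how fast the algorithm can safely learn.

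Later convergence theory mostly keeps the dimension fixed (Andrieu and Moulines (2006), Andrieu and Atchadé (2007), Roberts and Rosenthal (2007), Vihola (2011), Brown and Rosenthal (2024)). Dimension-explicit results exist for nonadaptive MALA (Pillai et al. (2012), Wu et al. (2022)). The closest ones for learning a preconditioner, Kook and Zhang (2024) and Hird et al. (2026), keep the kernel fixed while the matrix is estimated. This removes the feedback between the current state and the matrix, which is our subject.

We analyse the continuously adapting algorithm on a class of smooth, strongly log-concave targets that need be neither Gaussian nor of product form.

- From a warm start, with initial parameters of the right order and $\gamma_0\le d^{-11/6-\varepsilon}$, the algorithm works and the constant is at most $d^{11/6}$ up to logarithms (Theorem 2.1).
- Just above this rate it fails on suitably skewed product targets, even from the exact parameters (Theorem 2.2). The bias responsible vanishes for symmetric targets, so Gaussian test problems do not display it.
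- At rates of order $d^{-5/3}$, a well-conditioned run with steady acceptance probability 0.574 obeys a different tuning equation from the intended one (Theorem 2.3).

Section 2 states the results, Section 3 gives an example, and Section 4 contains the proofs.

## 2 Adapting MALA in high dimension

Let $\pi\propto e^{-U}$ on $\mathbb R^d$ have covariance $\Sigma$ and, after a translation, mean zero. For $\theta=(\sigma,\mu,\Gamma)$ put $\Lambda=\sigma^2\Gamma$. The kernel $P_\theta$ proposes
$$Y=x-\tfrac12\Lambda\nabla U(x)+\Lambda^{1/2}\xi,\qquad \xi\sim N(0,I),$$
and accepts with probability $\alpha=1\wedge e^{L}$, where $L$ is the log Metropolis–Hastings ratio. Write $a(x,\theta)=\mathbb E\alpha$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.1 The algorithm

**Algorithm 2.1.** Given $(X_n,\theta_n)$, draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$, and let $\alpha_{n+1}$ be the value of $\alpha$ used. With $\tilde X_{n+1}=X_{n+1}-\mu_n$ and $\bar\tau=0.574$, set
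$$\sigma_{n+1}=\sigma_n+\gamma_n(\alpha_{n+1}-\bar\tau),\quad \mu_{n+1}=\mu_n+\gamma_n\tilde X_{n+1},\quad \Gamma_{n+1}=\Gamma_n+\gamma_n(\tilde X_{n+1}\tilde X_{n+1}'-\Gamma_n).$$

Write $a_n=a(X_n,\theta_n)$. A parameter is *$K$-regular* if $|\mu|\le K$, and $\sigma d^{1/6}$ and the eigenvalues of $\Gamma$ lie in $[1/K,K]$. A state $(x,\theta)$ is $K$-regular if moreover $|x|\le K\sqrt d$ and $a(x,\theta)\in[1/K,1-1/K]$.

**Remark 2.1.** These are Atchadé's recursions. We multiply the drift by $\Gamma$, so that the proposal discretizes a $\pi$-invariant diffusion, and we add no multiple of the identity to $\Gamma$. We also omit the drift truncation and the projections. With wide enough thresholds they do not act on the events considered below.

### 2.2 Behaviour of the algorithm

Fix $K>2$ and $\varepsilon>0$. Constants, including those in $\lesssim$, do not depend on $d$, and $\tilde O$ also hides a power of $\log d$. A quantity is *negligible* if it is $O(d^{-b})$ for every $b$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

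**Assumption A1.** $U(x)=\sum_{i=1}^m\psi_i(v_i\cdot x)$ with $m\le Kd$. The matrix $V$ with rows $v_i$ satisfies $\|V\|\le K$. Also $|\psi_i^{(k)}|\le K$ for $2\le k\le7$, and $\nabla^2U\succeq I/K$.

**Assumption A2.** The rates are positive, and $1>\gamma_n\ge\gamma_{n+1}\ge\gamma_n(1-K\gamma_n)$.

(A1) covers smooth strongly log-concave products. It also covers logistic regression with a standard Gaussian prior, $O(d)$ observations and a design of bounded norm. (A2) covers constant rates and $c_0/(n+n_0)$.

Let $H$ and $U'''$ be the second and third derivatives of the potential in the coordinates $\Gamma^{-1/2}x$. Define
$$s_1^2=\frac{\sigma^6}{16}\,\pi\big(\operatorname{tr}H^3+\|U'''\|_F^2\big),\qquad s^2=s_1^2+\frac{\sigma^6}{24}\,\pi\big(\|U'''\|_F^2\big),\qquad \tau(\theta)=2\Phi(-s/2).$$
Let $\sigma_{\rm opt}(\Gamma)$ solve $\tau=\bar\tau$. For products this is the scale of Roberts and Rosenthal (1998). Put
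$$\rho_n=\gamma_nd^{11/6},\qquad M=\lceil\sqrt d\rceil,\qquad \Pi_n=\prod_{i<n}(1-\gamma_i).$$

**Theorem 2.1.** *Assume (A1), (A2) and $\gamma_0\le d^{-11/6-\varepsilon}$. Let $\theta_0$ be deterministic and $K$-regular, and let $X_0$ have density at most $d^K$ with respect to $\pi$.*

*(i) For large $d$ and $M\le n\le d^K$,*
$$\|\mathcal L(X_n)-\pi\|_{TV}\le\tilde O(\gamma_nd^{11/6})+d^{-K}.$$

*(ii) W.o.p., uniformly in $n\le d^K$ and in Euclidean and operator norm,*
$$\mu_n=\Pi_n\mu_0+o(1),\qquad \Gamma_n=\Pi_n\Gamma_0+(1-\Pi_n)\Sigma+\Pi_n(1-\Pi_n)\mu_0\mu_0'+o(1).\tag{2.1}$$
*Moreover $\sigma_n/\sigma_{\rm opt}(\Gamma_n)=1+o(1)$ whenever $\Pi_n\le1/2$.*

To describe faster rates, let $\zeta\sim N(0,1)$ and set
$$A(u)=\mathbb E\big[1\wedge e^{u-s^2/2+s\zeta}\big],\qquad R=\tfrac12A-A',\qquad \Psi(u)=uA(u)-s_1^2R(u).$$
Then $A(0)=\tau$, $R(0)=0$ and $\lambda:=R'(0)=\Phi'(s/2)/s-\tau/4$.

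Suppose that $U(x)=\sum_i\psi(x_i)$, where $\psi$ is fixed and the marginal has mean 0 and variance 1. Let $(x_t)$ be the stationary solution of $dx_t=-\frac12\psi'(x_t)dt+dB_t$. Let $T$ be the Stein kernel, that is, the bounded solution of $T'-\psi'T=-x$. Put
$$c_1(t)=\mathbb E[x_0\psi'(x_t)],\qquad c_2(t)=\mathbb E[x_0T(x_t)],\qquad J=\int_0^\infty c_1c_2\,dt,\qquad p=\mathbb E[T'(x_0)\psi''(x_0)].$$
Evaluate $\lambda$ and $s_1$ at $\Gamma=I$ and $\sigma=\sigma_{\rm opt}(I)=:l\,d^{-1/6}$, and define the dimension-free number
$$\Xi=J-\frac{l^6\lambda p}{16(\bar\tau-\lambda s_1^2)}.$$

**Assumption A3.** The target has this product form, and $\Xi\ne0$.

Section 3 shows that near the Gaussian $\Xi$ is about $0.229$ times the skewness. Let $\mathbf 1=(1,\dots,1)'$ and $e=\mathbf 1/\sqrt d$, so that $e\cdot x$ has mean 0 and variance 1 under $\pi$.

**Theorem 2.2.** *Assume (A1)–(A3) and $d^{-11/6+\varepsilon}\le\gamma_0\le d^{-5/3-\varepsilon}$.*

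*(i) Let $X_0\sim\pi$ and $\theta_0=(\sigma_{\rm opt}(I),0,I)$. Then w.o.p.*
$$\frac1M\sum_{n=M}^{2M-1}e\cdot X_n=-\frac{\Xi+o(1)}{\bar\tau l^2}\,\gamma_0d^{11/6}.\tag{2.2}$$
*For every $K_1$ there is $C$ such that, w.o.p., $\|\Gamma_n\|>K_1$ for some $n\le C/(\gamma_0\rho_0^2)$.*

*(ii) There are $\eta,C>0$ with the following property. From any initial state, w.o.p. one of these three conditions fails at some $n\le C/(\gamma_0\rho_0^2)$: the state is $K$-regular; $|\sigma_n/\sigma_{\rm opt}(\Gamma_n)-1|\le\eta$; $\|\Gamma_n-I\|_F\le d^{(1-\varepsilon)/2}$.*

**Theorem 2.3.** *Assume (A1), (A2) and $\gamma_0\le Kd^{-5/3}$. From any initial state the following holds w.o.p. Suppose that the states at times $0,\dots,2M$ are $K$-regular, and let $\eta=\max_{n\le2M}|a_n-\bar\tau|$. Evaluate $A$ and $\Psi$ at $\theta_0$, and let $A(\bar u)=\bar\tau$. Then*
$$\Psi(\bar u)=\tfrac18\sigma_0^2\gamma_0d^2+O(\eta)+o(1).\tag{2.3}$$
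*In particular $\sigma_0/\sigma_{\rm opt}(\Gamma_0)\ge1+c\gamma_0d^{5/3}-C\eta-o(1)$, with $c>0$.*

**Remark 2.2.**

1. In Theorems 2.2(ii) and 2.3, time 0 can be any time of a longer run. Under (A3) and with $\gamma_n\sim c_0/n$, the algorithm therefore cannot settle, in the sense of Theorem 2.2(ii), before $d^{11/6-\varepsilon}$ iterations.
2. The intended tuning equation is $\Psi(\bar u)=0$. The extra term in (2.3) is the same for all targets. Theorem 2.3 does not assert that $a_n$ settles.

The theorems are proved in Section 4.3. They use dimension-explicit counterparts of Atchadé's two propositions on the nonadaptive kernel.

**Proposition 2.1.** *Assume (A1), and let $\theta$ be $K$-regular. The stationary acceptance rate of $P_\theta$ is $\tau(\theta)+\tilde O(d^{-1/6})$. For any large enough constant $K'$, put*
$$G_\theta=\{x:\ |x|\le K'\sqrt d,\ \ \|V\Gamma\nabla U(x)\|_4\le d^{1/3},\ \ 1/K'\le a(x,\theta)\le1-1/K'\}.$$
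*There is $N=\tilde O(d^{1/3})$, independent of $\theta$, such that for the chain $P_\theta$ and every $x\in G_\theta$,*
$$\mathbb P_x(X_1,\dots,X_{N-1}\in G_\theta,\ X_N\in\cdot)=f\pi+\nu.$$
*Here $f\ge0$, $\operatorname{Var}_\pi f$ is negligible, and $\nu$ is a positive measure of mass at most $e^{-d^{1/3}}$.*

**Proposition 2.2.** *Assume (A1). Let $\theta$ be $K$-regular, $|x|\le K\sqrt d$, and let $\theta^*$ be another parameter. Suppose $\beta:=\|\Lambda^{-1/2}\Lambda^*\Lambda^{-1/2}-I\|_F\le cd^{-1/3}$, with $c$ small. Then*
$$|a(x,\theta^*)-a(x,\theta)|\lesssim d^{1/3}\beta,\qquad \chi^2\big(P_{\theta^*}(x,\cdot)\,\|\,P_\theta(x,\cdot)\big)\lesssim\frac{d^{2/3}\beta^2}{1-a(x,\theta)}.$$

## 3 An example

Let $m_t(x)=\mathbb E[x_t\mid x_0=x]$. Solving the Poisson equation for the function $x$ gives
$$T=\tfrac12\int_0^\infty m_t'\,dt,\qquad m_t'(x)=\mathbb E_x\exp\Big(-\tfrac12\int_0^t\psi''(x_r)\,dr\Big).$$
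The derivatives of the flow decay exponentially, so under (A1) $T$ and its first four derivatives are bounded. Integration by parts gives $\mathbb ET(x_0)=1$ and $\mathbb E[x_0T(x_0)]=\frac12\mathbb Ex_0^3$.

Suppose that $\omega=\|\psi''-1\|_\infty+\|\psi'''\|_\infty$ is small. Then $T-1$ and $T'$ are $O(\omega)$. By the Poincaré inequality, $\psi'(x)=x+O(\omega)$ and $m_t(x)=e^{-t/2}x+O(\omega e^{-t/4})$ in $L^2$. Hence $J$ and $p$ both equal $\frac12\mathbb Ex_0^3+O(\omega^2)$.

Also $l^6/16$ and $s_1^2$ equal $s^2+O(\omega)$, where $s\approx1.1243$ and $\lambda s^2\approx0.2016$. Therefore
$$\Xi=\frac{\bar\tau-2\lambda s^2}{2(\bar\tau-\lambda s^2)}\,\mathbb Ex_0^3+O(\omega^2),$$
and the coefficient is about $0.229$.

Take the marginal with potential $x^2/2+t\sin x$, and standardize it. Then $\omega=O(t)$ and $\mathbb Ex_0^3=te^{-1/2}+O(t^2)$. So (A3) holds for all small $t\ne0$, and Theorem 2.2 applies to marginals arbitrarily close to the Gaussian.

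## 4 Proofs of the results

Write $h=\sigma^2$, $g=\nabla U$ and $\ell=\lceil d^{1/3}\log^2d\rceil$. "Regular" means regular for some fixed constant. When one regular parameter is fixed, we use the coordinates $\Gamma^{-1/2}x$. This makes $\Gamma=I$ and preserves (A1) with another constant.

Since $g$ is Lipschitz and $\pi(g)=0$, we have $|g(x)|\lesssim\sqrt d+|x|$, and each $g_i=v_i\cdot g$ is subgaussian under $\pi$. The inequality $\|V'\operatorname{diag}(z)V\|_F\lesssim|z|$ gives $\|U'''[b]\|_F\lesssim|b|$. Hence $s\asymp1$.

In any coordinates,
$$L(x,y)=U(x)-U(y)+\tfrac12(y-x)\cdot(g(x)+g(y))+\tfrac18\big(g(x)'\Lambda g(x)-g(y)'\Lambda g(y)\big).\tag{4.1}$$
For a symmetric matrix $B$ define
$$\varphi_B=\tfrac18\,g'Bg-\tfrac14\operatorname{tr}(B\nabla^2U),\qquad \varphi=\varphi_I.$$
This is the classical Onsager–Machlup potential of the Langevin diffusion. Integration by parts gives
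$$\pi(b\cdot\nabla\varphi)=\tfrac14\pi(\operatorname{tr}(H\nabla b)),\qquad \pi\big(U'''[H,g]-\operatorname{tr}(H\nabla^2\Delta U)\big)=\pi(\|U'''\|_F^2).\tag{4.2}$$
Taking $b=\nabla\varphi$ yields $h^3\pi(|\nabla\varphi|^2)=s_1^2$. The quoted facts (T1)–(T4) are listed in Section 4.4.

### 4.1 Proof of Proposition 2.1

Let $W=h(\varphi(x)-\varphi(Y))$ and $u(x)=\mathbb EW+s_1^2/2$, where the expectation is over $\xi$. Derivatives of $\psi_i$ are evaluated at $v_i\cdot x$. Set
$$F_1=|\nabla\varphi|^2,\qquad F_2=\|U'''\|_F^2,$$
$$F_3=\sum_i\big(-\psi_i^{(3)}g_i^3+3\psi_i^{(4)}|v_i|^2g_i^2-3\psi_i^{(5)}|v_i|^4g_i+\psi_i^{(6)}|v_i|^6\big).$$

**Lemma 4.1.** *Suppose that*
$$|x|\lesssim\sqrt d,\qquad \|Vg(x)\|_6=\tilde O(d^{1/6}),\qquad F_k(x)=\pi(F_k)+\tilde O(d^{5/6})\quad(k=1,2,3).\tag{4.3}$$
*Then $\mathbb EL=u-s^2/2+\tilde O(\sigma)$ and $a=A(u)+\tilde O(\sigma)$. For every vector $b$,*
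$$\mathbb E[\alpha\,b\cdot\xi]=-\sigma^3(b\cdot\nabla\varphi(x))A'(u)+\tilde O(\sigma|b|).\tag{4.4}$$
*If the state is regular, then $u$ is bounded and $\mathbb E[\alpha W]=\Psi(u)+\tilde O(\sigma)$.*

*Proof.* Put $h_i=h|v_i|^2$ and $\delta_i=v_i\cdot(Y-x)\sim N(-hg_i/2,h_i)$. By (4.1) and Taylor's formula, $L=W+\sum_ir_i(\delta_i)$, where
$$r_i(t)=\psi_i^{(3)}\frac{t^3-3h_it}{12}+\psi_i^{(4)}\frac{t^4-3h_it^2}{24}+\psi_i^{(5)}\Big(\frac{t^5}{80}-\frac{h_it^3}{24}\Big)+\psi_i^{(6)}\Big(\frac{t^6}{360}-\frac{h_it^4}{96}\Big)+O(|t|^7+h|t|^5),$$
$$r_i'(t)=\tfrac14\psi_i^{(3)}(t^2-h_i)+O(|t|^3+h|t|).$$
By (4.3), $h\max_i|g_i|=\tilde O(\sigma)$. Hence $\sum_i\mathbb Er_i(\delta_i)=h^3F_3/96+\tilde O(\sigma)$.

Expand $\sum_{j,k,q}\int\partial_{jkq}(e^{-U}\partial_{jkq}U)\,dx=0$ and use (4.2). This gives $\pi(F_3)=-2\pi(F_2)$. So $\sum_i\mathbb Er_i=-(s^2-s_1^2)/2+\tilde O(\sigma)$, which is the claim on $\mathbb EL$.

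Next let
$$Z=-\sigma^3\nabla\varphi(x)\cdot\xi+\frac{\sigma^3}{12}\sum_i\psi_i^{(3)}\big((v_i\cdot\xi)^3-3|v_i|^2v_i\cdot\xi\big).$$
We have
$$4\nabla\varphi=V'\big(\psi_i''g_i-|v_i|^2\psi_i^{(3)}\big)_{i\le m},\tag{4.5}$$
so $|\nabla\varphi(Y)-\nabla\varphi(x)|=\tilde O(\sigma\sqrt d)$ in $L^2$. With the formula for $r_i'$, this shows that $|\nabla_\xi(L-Z)|=\tilde O(\sigma^4\sqrt d)=\tilde O(\sigma)$ in $L^2$. By the Gaussian Poincaré inequality,
$$L=\mathbb EL+Z+\tilde O(\sigma),\qquad W=\mathbb EW-\sigma^3\nabla\varphi(x)\cdot\xi+\tilde O(\sigma)\qquad\text{in }L^2.$$

Now $\operatorname{Var}Z=h^3(F_1+F_2/24)=s^2+\tilde O(\sigma)$. In $L^4$ we have $|\nabla Z|=O(1)$ and $\|\nabla^2Z\|=\tilde O(\sigma^3)$. By (T2), the law of $Z$ is within $\tilde O(\sigma)$ of $N(0,s^2)$ in total variation. The function $\chi(t)=1\wedge e^t$ is bounded and Lipschitz, so $a=A(u)+\tilde O(\sigma)$.

For (4.4), use
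$$\mathbb E[\chi(\mathbb EL+Z)\,b\cdot\xi]=\mathbb E[\chi'(\mathbb EL+Z)\,b\cdot\nabla Z].$$
Here $\chi'$ is bounded, and $b\cdot\nabla Z=-\sigma^3b\cdot\nabla\varphi+O(\sigma^3|b|)$ in $L^2$. Finally, regularity keeps $A(u)$ away from 0 and 1, and (4.4) with $b=-\sigma^3\nabla\varphi$ gives the last claim. ∎

Choose a closed set of $\pi$-measure at least $1/2$, called the *core* of $\theta$, with the following properties. On it $|x|\lesssim\sqrt d$ and $\|Vg\|_6\lesssim d^{1/6}$, and each function in a fixed finite list is within $O(1)$ standard deviations of its mean. The list consists of the functions whose concentration is used below.

Call $x$ *$D$-typical* if it is within distance $D$ of the core, and *typical* if this holds with $D=\tilde O(d^{1/6})$.

Suppose $|\nabla F|$ is at most $b$ times a fixed polynomial in $|x|/\sqrt d$ and $\|Vg\|_6/d^{1/6}$. The Poincaré inequality and integration along a segment then give
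$$F(x)=\pi(F)+\tilde O(b(1+D))\qquad\text{for $D$-typical $x$, if }D=\tilde O(d^{1/6}).\tag{4.6}$$

**Lemma 4.2.** *If $x$ is $D$-typical and $D=\tilde O(d^{1/6})$, then (4.3) holds and $u(x)=\tilde O(\sigma(1+D))$.*

*Proof.* We have
$$4\nabla^2\varphi=H^2+V'\operatorname{diag}\big(\psi_i^{(3)}g_i-|v_i|^2\psi_i^{(4)}\big)V.$$
So (4.6) applies to $F_1$ with $b=d^{2/3}$. It applies to $F_2$ and $F_3$ with $b=\sqrt d$. This proves (4.3).

Next,
$$\nabla u=h\big[\nabla\varphi(x)-(I-hH/2)\,\mathbb E\nabla\varphi(Y)\big].$$
Between $x$ and $Y$, the mean increment of $\psi_i^{(k)}$ is $O(h(1+|g_i|))$ for $1\le k\le3$. Hence the mean increment of $Vg$ has norm $O(h(\sqrt d+|g|))$. The increments of $\psi_i''$ and $g_i$ have covariance $O(h)$, since both are $O(\sigma)$-Lipschitz in $\xi$. By (4.5),
$$|\nabla u|\lesssim h^2\big(\sqrt d+|g|+\|Vg\|_4^2\big).$$
So (4.6) applies to $u$ with $b=\sigma$.

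It remains to compute $\pi(u)$. Let $X\sim\pi$ and $Y_t=X-tg(X)/2+\sqrt t\,\xi$, for $t\le h$. Integration by parts in $X$ gives
$$\frac d{dt}\mathbb E\varphi(Y_t)=\frac t4\,\mathbb E\operatorname{tr}\big(\nabla^2\varphi(Y_t)H(X)\big)=t\big(\pi(|\nabla\varphi|^2)+O(\sigma d)\big).$$
The last step uses (4.2) and $\mathbb E\|\nabla^2\varphi(Y_t)-\nabla^2\varphi(X)\|_F\lesssim\sigma\sqrt d$. Integrating in $t$ gives $\pi(u)=O(\sigma)$. ∎

By (T1), a draw from $\pi$ is $(\log d)$-typical w.o.p. The two lemmas therefore give the stationary acceptance rate. They also show that $\pi(G_\theta^c)$ is negligible when $K'$ is large.

The next lemma treats all patterns of acceptances at once. Let $\ell\le N'=\tilde O(d^{1/3})$. Take $N'$ independent Brownian pieces of duration $h$, with increments $\sigma\xi_i$. For $\iota\in\{0,1\}^{N'}$, concatenate the pieces with $\iota_i=1$. Let $X^\iota$ solve $dX=-\frac12g(X)dt+dB$ with this noise, from an independent draw of $\pi$. Put $t_i=h(\iota_1+\dots+\iota_i)$.

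**Lemma 4.3.** *Outside an event of probability $8^{-N'}$, the following hold for every $\iota$.*

*(a) Each $X^\iota(t_i)$ is typical.*

*(b) For a given $O(1)$-Lipschitz field $b$ with $|b(0)|\lesssim\sqrt d$, each $X^\iota(t_i)\cdot b(X^\iota(t_k))$ is within $\tilde O(d^{2/3})$ of its mean.*

*(c) Suppose $y_{i+1}=y_i+\iota_{i+1}(-\frac h2g(y_i)+\sigma\xi_{i+1}+z_i)$ with $|z_i|=\tilde O(\sigma)$. Then*
$$|y_i-X^\iota(t_i)|\le e^{-ct_i}|y_0-X^\iota(0)|+\tilde O(d^{1/6}).$$

*Proof.* Fix $\iota$. The process $X^\iota$ is stationary. By strong convexity, any two of its values form an $O(1)$-Lipschitz function of the initial point and the noise, in Cameron–Martin norm. Concentration at distance $C\sqrt{N'}$ gives (a) and (b), with failure probability at most $32^{-N'}$. Also $|X^\iota(t)|\lesssim\sqrt d$ throughout, except with probability $e^{-cd}$.

Apply Itô's formula to $g$. Each step of $X^\iota$ then differs from an Euler step by $O(h^2\sqrt d)$ plus
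$$\Delta_k=-\tfrac12\int_0^h(h-t)H\,dB.$$
Put $Z_0=0$ and $Z_k=(1-h)Z_{k-1}+\Delta_k$. In every direction $Z_k$ is subgaussian with constant $O(h)$. A net argument gives $|Z_k|\lesssim h\sqrt d$, except with probability $e^{-d}$.

Thus $X^\iota(kh)-Z_k$ follows the Euler recursion with errors $O(h^2\sqrt d)=O(\sigma)$. The map $x\mapsto x-\frac h2g(x)$ contracts by $1-ch$, which gives (c). A union bound over the $2^{N'}$ patterns finishes the proof. ∎

We now prove the second part of the proposition. Write $G=G_\theta$ and $P=P_\theta$, and let $Q$ be the proposal kernel. Steps 2 and 3 adapt the isoperimetric and spectral profile method (Goel et al. (2006), Chen et al. (2020)) to the chain killed outside $G$.

For $|x|,|y|\lesssim\sqrt d$, (4.1) gives
$$|\nabla_xL|+|\nabla_yL|\lesssim\|V(y-x)\|_4^2+h\sqrt d.\tag{4.7}$$
The convex set $\mathcal B=\{|\xi|\le2\sqrt d,\ \|V\xi\|_4\le Cd^{1/4}\}$ has Gaussian measure at least $1-e^{-c\sqrt d}$. If $x$ is typical or lies in $G$, and $\xi\in\mathcal B$, then the right side of (4.7) is $O(1/\sigma)$.

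*Step 1: a crude density bound.* Run $Q$ from $\pi$ for $r\le\ell$ steps. By Lemma 4.3, all its points are typical except with probability $8^{-\ell}$.

At a typical point $\mathbb EL=\tilde O(1)$, and $L$ is $O(1)$-Lipschitz in $\xi$ on $\mathcal B$. Hence $\mathbb E[e^{|L|};\mathcal B]\le e^{\tilde O(1)}$. By Markov's inequality, $\sum|L|\le B_0$ along the path for some $B_0=\tilde O(d^{1/3})$, except with probability $3\cdot8^{-\ell}$.

MALA accepts all moves of such a path with probability at least $e^{-B_0}$, and MALA preserves $\pi$. Hence
$$\pi Q^r(S)\le e^{B_0}\pi(S)+3\cdot8^{-\ell}.$$

Let $r\ge c\ell$ and $|x|,|x^*|\lesssim\sqrt d$. Couple the two chains synchronously for $r-1$ steps, and apply Cauchy–Schwarz to the last Gaussian step. This gives $Q^r(x,S)^2\le2Q^r(x^*,S)$, and so $Q^r(x,S)^2\le4\pi Q^r(S)$.

The probability of staying in $G$ for $\ell$ steps with fewer than $c\ell$ acceptances is at most $e^{-c\ell}$. Summing over the other patterns, the killed kernel $P_G=1_GP1_G$ satisfies
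$$P_G^\ell(x,S)\le e^{-c\ell}+2^{\ell+1}\big(e^{B_0}\pi(S)+3\cdot8^{-\ell}\big)^{1/2}.$$
Take for $S$ the set where this measure is singular or has density above $e^{B_0+4\ell}$. Then $P_G^\ell(x,\cdot)$ equals $f_0\pi$ plus a measure of mass at most $e^{-d^{1/3}}$, with $f_0\le e^{B_0+4\ell}$.

*Step 2: expansion.* Let $S\subset G$ with $\pi(S)=v\le1/2$. We claim that
$$\int_SP(x,S^c)\,\pi(dx)\gtrsim v\min\{1,\sigma\sqrt{\log(1/v)}\}.\tag{4.8}$$
Let $S_1=\{x\in S:P(x,S^c)\le1/(2K')\}$. The left side is at least $c\pi(S\setminus S_1)$, so we may assume $\pi(S_1)\ge v/2$.

From $x\in S_1$, an accepted move into $S$ has probability at least $1/(2K')$. Let $|x^*-x|\le c\sigma$. The two proposal laws are then close in total variation, and (4.7) gives $\alpha(x^*,y)\gtrsim\alpha(x,y)$ for $\xi\in\mathcal B$. Hence $P(x^*,S)\gtrsim1$.

Let $S_1^+$ be the $c\sigma$-neighbourhood of $S_1$. By reversibility, the left side of (4.8) is also at least $c\pi(S_1^+\setminus S)$. It is therefore at least a constant times $\pi(S_1^+\setminus S_1)$, and (T1) gives (4.8).

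*Step 3: decay.* Let $\mathcal E$ be the Dirichlet form of $P$. Suppose $f\ge0$ is supported in a subset of $G$ of measure at most $v\le1/2$. By (T3),
$$\mathcal E(f)\gtrsim\min\{1,h\log(1/v)\}\,\pi(f^2).\tag{4.9}$$
Put $f_k=P_G^kf_0$ and $b_k=\pi(f_k^2)$. The difference $b_k-b_{k+1}$ is at least the Dirichlet form of $P^2$ at $f_k$. This is at least $\mathcal E(f_k)/K'$, because $P$ holds with probability at least $1/K'$ on $G$.

If $b_k\ge8$, the function $(f_k-b_k/4)_+$ has support of measure at most $4/b_k$ and squared norm at least $b_k/2$. So
$$b_{k+1}\le b_k\big(1-c\min\{1,h\log(b_k/4)\}\big),$$
and $b_k\le8$ after $\tilde O(d^{1/3})$ steps.

From then on the mass lost per step is at most $(8\pi(G^c))^{1/2}$, which is negligible. Let $q\le2$ be a median of $f_k$. Apply (4.9) to $(f_k-q)_+$ and to $(q-f_k)_+1_G$. This gives
$$h\operatorname{Var}_\pi f_k\lesssim\mathcal E(f_k)+\pi(G^c).$$
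So the variance contracts by $1-ch$ per step, up to a negligible term, and is negligible after $\ell$ more steps. A last, unkilled step does not increase it. This proves Proposition 2.1, with $N\ge\ell$. ∎

### 4.2 Proof of Proposition 2.2

Write $\Lambda=hI$ and $\Lambda^*=h(I+B)$. The log ratio $\Delta_1$ of the two proposal densities is a quadratic polynomial in $\xi$. Its $L^2$ norm is $O(\beta+\sigma|Bg|)=O(d^{1/3}\beta)$.

By (4.1), the two values of $L$ differ by $\Delta_2=\frac h8(k(x)-k(Y))$, where $k=g'Bg$. We have $|\nabla k|\lesssim\beta|g|$ and $|\Delta k|\lesssim\beta(d+\sqrt d|g|)$. Hence
$$|\mathbb E\Delta_2|\lesssim h^2d\beta,\qquad |\nabla_\xi\Delta_2|\lesssim\sigma^3\beta(\sqrt d+\sigma|\xi|).$$
So both $\Delta_i$ have $L^q$ norm $O(qd^{1/3}\beta)$ for all $q\ge2$.

Let $w$ and $w^*$ be the densities of accepted moves. Then
$$\int\frac{(w^*-w)^2}{w}\le\mathbb E\big(e^{|\Delta_1|+|\Delta_2|}-1\big)^2\lesssim d^{2/3}\beta^2.$$
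Cauchy–Schwarz gives the first claim. Adding the contribution of the atom at $x$ gives the second. ∎

### 4.3 Proofs of the theorems

Throughout, $\gamma_0\lesssim d^{-5/3}$ and times are polynomial in $d$. Let $\mathcal F_n$ be the history, and let $I_{n+1}$ indicate that the proposal made from $X_n$ is accepted.

Over $2N$ regular steps around time $j$, the matrices $\Gamma$ and $\Lambda/h_j$ change in Frobenius norm by
$$O(\gamma_jNd)=\tilde O(\rho_jd^{-1/2})\le\tilde O(d^{-1/3}).\tag{4.10}$$
We compare with a frozen chain over a window, as in Roberts and Rosenthal (2007), but through likelihood ratios.

**Lemma 4.4.** *W.o.p. the following hold whenever the states at times $n-2N,\dots,n-1$ are regular. Put $j=n-N$.*

*(a) The points $X_j,\dots,X_n$ are typical for $\theta_{n-2N}$, and they satisfy (4.3) for each of $\theta_j,\dots,\theta_n$.*

*(b) If $\gamma_0\le d^{-5/3-\varepsilon}$, then $X_n$ is $\tilde O(1+\rho_j)$-typical for $\theta_j$, and $a_n=\tau(\theta_n)+\tilde O(\sigma(1+\rho_j))$.*

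*If $\theta_0$ is deterministic and $X_0$ has density at most $d^K$, then (b) also holds for $n<2N$ with $j=0$, provided $\theta_0$ and all earlier states are regular.*

*Proof.* (a) Use the coordinates of $\theta_{n-2N}$. By (4.10), the chain satisfies the recursion of Lemma 4.3(c) w.o.p., with $\iota_i=I_i$. Indeed the drift changes by $\tilde O(hd^{1/6})=\tilde O(\sigma)$, and the noise by $\tilde O(\sigma d^{-1/3})$.

W.o.p. any $\ell$ regular steps contain $c\ell$ acceptances. So the initial term in Lemma 4.3(c) is negligible by time $j$, which proves typicality. A change of $\Gamma$ by $\tilde O(d^{-1/3})$ changes $V\Gamma g$ by $\tilde O(d^{1/6})$ in Euclidean norm. It changes the $F_k$ and their means by $\tilde O(d^{2/3})$. So (4.3) carries over.

(b) Let $\Omega_n$ be the event that, for $j\le i<n$, the state is regular and $X_i\in G_{\theta_j}$. By (a) and Proposition 2.2, it holds w.o.p. under the hypothesis, if $K'$ is large.

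Reweight each transition after time $j$ by $dP_{\theta_j}(X_i,\cdot)/dP_{\theta_i}(X_i,\cdot)$, and stop at the first violation of $\Omega_n$. Under the new law the chain is frozen at $\theta_j$ until that violation. By Proposition 2.2 and (4.10), the density of the true law with respect to the new one has second moment at most
$$\big(1+\tilde O(\rho_j^2d^{-1/3})\big)^N\le e^{\tilde O(\rho_j^2)}.$$
Proposition 2.1 and Cauchy–Schwarz now give
$$\mathbb P(\Omega_n,\ X_n\in S\mid\mathcal F_j)^2\le e^{\tilde O(\rho_j^2)}\big(\sqrt{2\pi(S)}+e^{-d^{1/3}}\big),\tag{4.11}$$
$$\mathbb P(\Omega_n,\ X_n\in S\mid\mathcal F_j)\le\pi(S)+\tilde O(\rho_j)+\text{negligible}.\tag{4.12}$$

In (4.11), let $S$ be the set of points that are not $D$-typical. Then $\pi(S)\le e^{-cD^2}$ by (T1). Since $\rho_j\le d^{1/6-\varepsilon}$, the bound is negligible for some $D=\tilde O(1+\rho_j)$. Lemmas 4.1 and 4.2 and Proposition 2.2 give the estimate on $a_n$.

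For $n<2N$, reweight from time 0. The frozen chain then has density at most $d^K$ at all times, and the same argument applies. ∎

**Lemma 4.5.** *Let $\gamma_0\le d^{-5/3-\varepsilon}$, and take the initial conditions of Theorem 2.1. Fix $K_1\ge K$, and let $T_*$ be the first time at which the parameter is not $K_1$-regular. W.o.p., for all $n\le T_*$:*

*(a) the state is $K_2$-regular, for a constant $K_2$;*

*(b) $\sigma_n$ lies between half the minimum and twice the maximum of the numbers $\sigma_0$ and $\sigma_{\rm opt}(\Gamma_i)$, $i\le n$;*

*(c) $\sigma_n/\sigma_{\rm opt}(\Gamma_n)=1+o(1)$, provided $\Pi_n\le1/2$ or $\sigma_0=\sigma_{\rm opt}(\Gamma_0)$.*

*Proof.* On $2K_1$-regular parameters, $\tau$ stays away from 0 and 1. So (a) follows by induction from Lemma 4.4(b), for large $K_2$.

The conditional mean of $\sigma_{n+1}-\sigma_n$ is then $\gamma_n(\tau(\theta_n)-\bar\tau+o(1))$. Here $\tau$ is a fixed, strictly decreasing function of $\sigma/\sigma_{\rm opt}(\Gamma)$. By Lemma 4.8, $\sigma_{\rm opt}(\Gamma_n)$ moves by $o(\gamma_n)$ per step. By Azuma's inequality, w.o.p. the martingale part over every interval is at most
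$$\log d\,\Big(\gamma_0\sum\gamma_i\Big)^{1/2}\le o(1)\sum\gamma_i+o(d^{-1/6}).$$

Fix $\eta>0$, and take an interval on which $|\sigma_i/\sigma_{\rm opt}(\Gamma_i)-1|\ge\eta$. On it the scale moves towards $\sigma_{\rm opt}$, and the gap shrinks by at least $c_\eta\sum\gamma_i-o(d^{-1/6})$. The gap is always $O(d^{-1/6})$. Parts (b) and (c) follow. ∎

**Proof of Theorem 2.1.** Choose $K_1$ so large that (2.1) and Lemma 4.5(b) force the parameter to be $(K_1/2)$-regular. Call $j<T_*$ *good* if $\theta_j$ is $(K_1/2)$-regular. By (4.10) and Lemma 4.5(a), w.o.p. $T_*>j+N$ for every good $j$.

For $n\ge2N$ and $j=n-N$, let $\Omega_n^*=\Omega_n\cap\{|X_n|\le K_2\sqrt d\}$. The event that $j$ is good and $\Omega_n^*$ fails is negligible. By Markov's inequality, w.o.p. every good $j\ge N$ satisfies
$$\mathbb P(\Omega_n^*\mid\mathcal F_j)\ge1-1/d.\tag{4.13}$$

Write $\hat x=(x,1)$. Let $D_n=\hat X_n\hat X_n'-\pi(\hat x\hat x')$ if $j$ is good, (4.13) holds and $\Omega_n^*$ occurs. Otherwise let $D_n=0$.

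Suppose $j$ is good and satisfies (4.13). By (4.12), the conditional law of $X_n$ on $\Omega_n^*$ is within $\tilde O(\rho_0+1/d)$ of $\pi$. By (4.11), its one-dimensional projections exceed $\log d$ with negligible probability. Hence
$$\|\mathbb E[D_n\mid\mathcal F_{n-N}]\|=\tilde O(\rho_0+1/d),\qquad\|D_n\|\lesssim d,\qquad\|\mathbb E[D_n^2\mid\mathcal F_{n-N}]\|\lesssim d.$$

The weights $w_{i,n}=\gamma_{i-1}\Pi_n/\Pi_i$ are at most $\gamma_0$ and sum to $1-\Pi_n$. Split the indices into $N$ residue classes, and apply (T4) to the centred terms of each. W.o.p., for all $n$,
$$\Big\|\sum_{i=2N}^nw_{i,n}D_i\Big\|=\tilde O\big(\rho_0+1/d+\sqrt{\gamma_0Nd}\big)=o(1).$$
The first $2N$ states contribute only $O(\gamma_0Nd)=o(1)$ to the weighted moments.

The recursions give $\mu_{n+1}=(1-\gamma_n)\mu_n+\gamma_nX_{n+1}$ and
$$\Gamma_{n+1}+\mu_{n+1}\mu_{n+1}'=(1-\gamma_n)(\Gamma_n+\mu_n\mu_n')+\gamma_nX_{n+1}X_{n+1}'+\gamma_n^2\tilde X_{n+1}\tilde X_{n+1}'.$$
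The last terms accumulate to $O(\gamma_0d)$. So if all times before $n$ are good, then (2.1) holds at $n$, and $n$ is good. Induction and Lemma 4.5(c) prove (ii).

In particular $\Omega_n$ holds w.o.p. Since $M\ge2N$ for large $d$, (4.12) gives (i). ∎

The other two theorems rest on a balance identity. Each covariance update raises $\varphi_\Lambda$ at the current point by an amount proportional to $(x\cdot g(x))^2$. This is close to $d^2$ for every target, because $\pi(x\cdot g)=d$. The accepted moves must remove that amount. Write $u_n$ for $u(X_n)$ computed at $\theta_n$.

**Lemma 4.6.** *W.o.p., if the states at times $0,\dots,2M$ are regular, then with $\Psi$ evaluated at $\theta_0$,*
$$\frac1M\sum_{n=M}^{2M-1}\Psi(u_n)=\tfrac18h_0\gamma_0d^2+\tilde O(\sigma).$$

*Proof.* By (A2) and Lemma 4.8, the numbers $\gamma_n,\sigma_n,s,s_1$ are constant over these times, up to relative errors $O(1/d)$. Since $\varphi_B$ is linear in $B$,
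$$\varphi_{\Lambda_{n+1}}(X_{n+1})-\varphi_{\Lambda_n}(X_n)=-I_{n+1}W_{n+1}+\varphi_{\Lambda_{n+1}-\Lambda_n}(X_{n+1}).$$
In operator norm, $\Lambda_{n+1}-\Lambda_n=h_n\gamma_n\tilde X_{n+1}\tilde X_{n+1}'+O(\sigma\gamma_n)$. By Lemma 4.4(a) and (4.6),
$$\tilde X_{n+1}\cdot g(X_{n+1})=d+\tilde O(d^{2/3}).$$
So the last term is $h_0\gamma_0d^2/8+\tilde O(d^{-1/3})$.

By (4.6) and (4.10), $\varphi_{\Lambda_n}(X_n)=\pi(\varphi_{\Lambda_n})+\tilde O(d^{1/3})$. The mean $\pi(\varphi_\Lambda)=-\operatorname{tr}(\Lambda\pi(\nabla^2U))/8$ changes by $o(1)$ over the block. So the telescoping sum is $\tilde O(d^{1/3})=\tilde O(\sigma M)$.

By Lemma 4.1, $I_{n+1}W_{n+1}$ has conditional mean $\Psi(u_n)+\tilde O(\sigma)$. At regular states satisfying (4.3), its conditional moments are bounded. By Burkholder's inequality, the martingale sum is at most $d^{1/3}$ w.o.p. ∎

**Proof of Theorem 2.3.** By Lemma 4.1, $u_n=\bar u+O(\eta)+\tilde O(\sigma)$ for $M\le n<2M$. Lemma 4.6 gives (2.3).

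Since $A(\bar u)-A(0)=\bar\tau-\tau(\theta_0)$, the numbers $\bar u$ and $\sigma_0/\sigma_{\rm opt}(\Gamma_0)-1$ have the same sign and are comparable. By Lemma 4.9, the same is true of $\Psi(\bar u)$. This gives the last claim. ∎

**Lemma 4.7.** *Take the assumptions of Theorem 2.2 and a small $\eta$. W.o.p., if the three conditions of Theorem 2.2(ii) hold at times $0,\dots,2M$, then*
$$\frac1M\sum_{n=M}^{2M-1}e\cdot X_n=-\rho_0\Big(\frac{\Xi}{\bar\tau l^2}+O(\eta)+o(1)\Big).$$

*Proof.* We use the original coordinates and drop the index 0 from $h,\gamma,\rho$. Put $\kappa=h\gamma d^2\asymp\sigma\rho$. Then $\sigma d^\varepsilon\lesssim\kappa\lesssim d^{-\varepsilon}$, so $\tilde O(\sigma+\kappa^2)=o(\kappa)$. Write $\langle\cdot\rangle$ for the average over $M\le n<2M$.

*Step 1: the acceptance shift.* By Lemmas 4.1 and 4.4(b), $u_n=\tilde O(\kappa)$. Linearizing Lemma 4.6 gives
$$\langle R(u_n)\rangle=\frac{\lambda\kappa}{8(\tau-\lambda s_1^2)}+o(\kappa).\tag{4.14}$$

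*Step 2: a second balance identity.* Let $F'=T-1$, and set
$$b(x)=(T(x_i)-1)_{i\le d},\qquad f_\Gamma(x)=\sum_iF(x_i)+\mathbf 1'\Gamma^{-1}x.$$
Let $\mathcal L_\Gamma f=\frac12(\operatorname{tr}(\Gamma\nabla^2f)-g'\Gamma\nabla f)$. The equation for $T$ gives
$$2\mathcal L_\Gamma f_\Gamma=-\mathbf 1\cdot x+k_{\Gamma-I}(x),\qquad k_B:=\operatorname{tr}(B\nabla b)-g'Bb.\tag{4.15}$$

Under (4.3), Taylor's formula gives
$$h\,\mathbb E[f_\Gamma(Y)-f_\Gamma(x)]=h^2\mathcal L_\Gamma f_\Gamma+\frac{h^3}8\sum_i\big[F''(\Gamma g)_i^2-2F'''\Gamma_{ii}(\Gamma g)_i+F^{(4)}\Gamma_{ii}^2\big]+\tilde O(\sigma).$$
By integration by parts and (4.2), the sum has $\pi$-mean
$$\pi\big(\operatorname{tr}(\nabla^2f_\Gamma\,\Gamma\nabla^2U\,\Gamma)\big)=4\pi\big(\nabla f_\Gamma'\,\Gamma\nabla\varphi_\Gamma\big)=:4q_\Gamma/h^3.$$
The Frobenius condition gives $q_\Gamma=h^3dp/4+o(1)$. By (4.6) and (4.10), both the sum and $\nabla f_\Gamma'\Gamma\nabla\varphi_\Gamma$ are within $\tilde O(d^{5/6})$ of their means at $(X_n,\Gamma_n)$.

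By the Gaussian Poincaré inequality, the centred part of $hf_\Gamma(Y)$ is $\sigma^3\nabla f_\Gamma'\Gamma^{1/2}\xi+O(\sigma)$ in $L^2$. So (4.4) yields
$$\mathbb E\big[\alpha\,h\big(f_\Gamma(Y)-f_\Gamma(x)-h\mathcal L_\Gamma f_\Gamma(x)\big)\big]=q_\Gamma R(u)+\tilde O(\sigma).$$

Now telescope $hf_{\Gamma_n}(X_n)$ as in Lemma 4.6. The boundary and martingale terms are again $\tilde O(d^{1/3})$. By typicality $\mathbf 1'\Gamma_n^{-1}\tilde X_{n+1}=\tilde O(d^{2/3})$, so each update of $\Gamma$ contributes $\tilde O(\kappa d^{-1/3})$. Hence
$$h^2\big\langle I_{n+1}\mathcal L_{\Gamma_n}f_{\Gamma_n}(X_n)\big\rangle+\tfrac14h^3dp\,\langle R(u_n)\rangle=o(\kappa).\tag{4.16}$$

*Step 3: the term $k_{\Gamma_n-I}$.* Put $j=n-N$ and $B=\Gamma_j-I$, so that $k_{\Gamma_n-I}=k_B+k_{\Gamma_n-\Gamma_j}$.

We have $\pi(k_B)=0$ and $|\nabla k_B|\lesssim\|B\|_F+|Bb|+|Bg|$. The last two functions are $O(1)$-Lipschitz. Their $L^2(\pi)$ norms are $O(\|B\|_F)$, because $b$ and $g$ are centred with bounded covariance. So at a $D$-typical point
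$$|k_B|\lesssim(1+D)(1+D+\|B\|_F).$$
Lemma 4.4(b) allows $D=\tilde O(\rho)$, and therefore $h^2k_B(X_n)=\tilde O(\kappa d^{-\varepsilon/2})$.

For the second part,
$$k_{\Gamma_n-\Gamma_j}(X_n)=-\gamma\sum_{j<i\le n}\big(\tilde X_i\cdot g(X_n)\big)\big(\tilde X_i\cdot b(X_n)\big)+O(\gamma Nd).$$
Let $t_{in}=h(I_{i+1}+\dots+I_n)$. By Lemma 4.3, each inner product is within $\tilde O(d^{2/3})$ of its mean at lag $t_{in}$ for the stationary diffusion preconditioned by $\Gamma_{n-2N}$. Under synchronous coupling, that diffusion stays within $O(\|\Gamma_{n-2N}-I\|_F)$ in $L^2$ of the unpreconditioned one. Hence
$$h^2k_{\Gamma_n-\Gamma_j}(X_n)=-\kappa h\sum_{n-N<i\le n}(c_1c_2)(t_{in})+o(\kappa).$$

Multiply by $I_{n+1}$, average over $n$, and exchange the sums. Fix $i$ at distance more than $N$ from the ends of the block. As $n$ runs over the accepted steps, $t_{in}$ takes each of the values $0,h,2h,\dots$ once, up to at least $c\log^2d$. The function $c_1c_2$ is continuous and decays exponentially, so this Riemann sum tends to $J$. The remaining indices form a fraction $\tilde O(\sigma)$. Thus
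$$h^2\big\langle I_{n+1}k_{\Gamma_n-I}(X_n)\big\rangle=-\kappa(J+o(1)).$$

*Step 4: conclusion.* Combining this with (4.14)–(4.16),
$$h^2\big\langle I_{n+1}\mathbf 1\cdot X_n\big\rangle=-\kappa\Big(J-\frac{h^3d\lambda p}{16(\tau-\lambda s_1^2)}+o(1)\Big)=-\kappa\big(\Xi+O(\eta)+o(1)\big).$$
By Lemma 4.4(b), $e\cdot X_n=\tilde O(\rho)$ and $a_n=\tau+\tilde O(\kappa)$. So Azuma's inequality lets us replace $I_{n+1}$ by $\tau=\bar\tau+O(\eta)$. Finally $\kappa/(h^2\sqrt d)=\rho/(hd^{1/3})$, and $hd^{1/3}=l^2+O(\eta)+o(1)$. ∎

**Proof of Theorem 2.2.** (ii) Choose $\eta$ small relative to $|\Xi|$. Up to time $C/(\gamma_0\rho_0^2)$, (A2) gives $\gamma_n\sim\gamma_0$.

While the three conditions hold, apply Lemma 4.7 to successive stretches of $2M$ steps. On each, $\sum(e\cdot\tilde X_n)^2\ge cM\rho_0^2$. Also
$$e'\Gamma_{n+1}e\ge e'\Gamma_ne+\gamma_n\big((e\cdot\tilde X_{n+1})^2-K\big).$$
So each stretch raises $e'\Gamma e$ by at least $c'M\gamma_0\rho_0^2$. This contradicts $\|\Gamma_n\|\le K$ within $C/(\gamma_0\rho_0^2)$ steps.

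(i) We may take $K_1$ large. Lemma 4.5 shows that, up to $T_*$, the states are regular and $\sigma_n/\sigma_{\rm opt}(\Gamma_n)=1+o(1)$. In $2M$ steps $\Gamma$ and $\mu$ move by $O(\gamma_0Md)=o(1)$. Hence $T_*>2M$, and Lemma 4.7 gives (2.2).

Now let $n\le\min\{T_*,C/(\gamma_0\rho_0^2)\}$, so that $t=\sum_{i<n}\gamma_i\lesssim d^{-2\varepsilon}$. Then $\Gamma_n\succeq(1-t)I$. By Cauchy–Schwarz,
$$|\mu_n|^2\le t\,\Big\|\sum_{i<n}\gamma_i\tilde X_{i+1}\tilde X_{i+1}'\Big\|\lesssim t.$$
The trace norm of $\Gamma_n-I$ is $O(td)$ and its operator norm is bounded, so $\|\Gamma_n-I\|_F\lesssim d^{1/2-\varepsilon}$.

Thus the three conditions of (ii), with the constant $K_2$, hold at these times. By (ii), $T_*\le C/(\gamma_0\rho_0^2)$. At time $T_*$ the bounds on $\sigma$, $\mu$ and the smallest eigenvalue of $\Gamma$ still hold. Therefore $\|\Gamma_{T_*}\|>K_1$. ∎

### 4.4 Auxiliary results

**Lemma 4.8.** *On regular parameters, changing $\Gamma$ by $B$ changes $s$, $s_1$ and $\log\sigma_{\rm opt}$ by $O(\operatorname{tr}|B|/d)$. One covariance update therefore changes them by $O(\gamma_n)$.*

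*Proof.* Both $s^2$ and $s_1^2$ are cubic forms in $\Gamma$. In the coordinates where $\Gamma=I$, their gradients are $h^3$ times combinations of $\pi(H^3)$ and the matrix of the form $b\mapsto\pi(\|U'''[b]\|_F^2)$. These matrices have bounded norm, and $h^3\asymp1/d$. ∎

**Lemma 4.9.** *On regular parameters and bounded sets of $u$, the ratio $\Psi(u)/u$ lies between two positive constants. In particular $\Psi'(0)=\tau-\lambda s_1^2\ge c$.*

*Proof.* We have $\Psi/A=u-s_1^2(\frac12-(\log A)')$, which vanishes at 0. Also $(\log A)''=v/s^4-1/s^2$, where $v>0$ is the variance of $N(u-s^2/2,s^2)$ reweighted by $1\wedge e^t$. Since $s_1\le s$, we get $(\Psi/A)'>0$. Compactness gives the claim. ∎

We used the following published results.

**(T1)** If $\nabla^2U\succeq I/K$, then $\operatorname{Var}_\pi F\le K\pi(|\nabla F|^2)$. The $t$-neighbourhood of any set $S$ has measure at least $\Phi(\Phi^{-1}(\pi(S))+t/\sqrt K)$ (Bakry and Ledoux (1996)).

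**(T2)** Let $Z$ be a polynomial in a standard Gaussian vector. Its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E|\nabla Z|^4\,\mathbb E\|\nabla^2Z\|^4)^{1/4}/\operatorname{Var}Z$ (Chatterjee (2009)).

**(T3)** Let $P$ be reversible, and suppose $\int_SP(x,S^c)\pi(dx)\ge k\pi(S)$ for all $S\subset S_0$. Then $\mathcal E(f)\ge\frac12k^2\pi(f^2)$ for $f$ supported in $S_0$ (Lawler and Sokal (1988)).

**(T4)** Consider a symmetric $q\times q$ matrix martingale started at 0, with increments of norm at most $b$ and predictable quadratic variation of norm at most $v$. Its norm exceeds $t$ with probability at most $2q\exp(-t^2/(2v+2bt/3))$ (Tropp (2011)).
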